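# Optimal Trade-off Bounds for ε-Constraint Methods in Multiobjective Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

The improved ε-constraint method of Ehrgott and Ruzika generates the properly efficient solutions of a multiobjective program, but its theory gives no trade-off bound for the solutions it returns. Consider a scalarization that, on every problem with $p\ge2$ objectives, can generate all solutions with Geoffrion bound $M\ge1$ and returns only solutions with bound $L$. We show that the least possible $L$ is $(p-1)(p-2)M^2+(p^2-3p+3)M$ for the improved ε-constraint method, $(p-1)^2M$ for separable scalarizations, and $(p-1)(M+1)-1$ for arbitrary ones. We then give two modifications in which each penalty term involves at most $r$ objectives. The first has linear penalties and attains the exact optimum for convex terms, which is of order $Mp^2/r$. The second, for $2\le r\le p$, has polynomial penalties and attains $L=O(Mp\max\{1,(\log p)/r\})$. This is optimal up to an absolute constant for arbitrary terms.

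**Keywords:** Multiobjective programming, scalarization, properly efficient solution, trade-off bound, ε-constraint method.

## 1 Introduction

### 1.1 Basics

A multiobjective program asks for decisions that balance several conflicting objectives. Given a nonempty set $X$ and a map $f:X\to\mathbb R^p$ with $p\ge2$, we write it as

$$\min\ (f_1(x),\dots,f_p(x))\quad\text{subject to } x\in X. \tag{MOP}$$

We assume no compactness, continuity or convexity. Let $[p]:=\{1,\dots,p\}$, let $e_i$ be the $i$th unit vector, and let $\mathbf 1$ be the vector of ones. The relations $\leqq$ and $<$ between vectors are componentwise.

For a change $d\in\mathbb R^p$ of the objective vector, the largest gain and the largest loss are

$$\gamma(d):=\max\{0,-d_1,\dots,-d_p\},\qquad \ell(d):=\max\{0,d_1,\dots,d_p\}.$$

For $L>0$ put $K_L:=\{d:\gamma(d)>L\,\ell(d)\}$.

**Definition 1** *A solution $\hat x\in X$ is properly efficient with bound $L$ if $f(x)-f(\hat x)\notin K_L$ for all $x\in X$. The set of these solutions is $X_L$.*

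This is the definition of Geoffrion (1968) with the constant fixed. The set of properly efficient solutions is the increasing union $X_{pE}=\bigcup_L X_L$.

### 1.2 The Improved ε-constraint Method

Ehrgott and Ruzika (2008) select an objective $k$ and solve

$$\begin{aligned}\min\ & f_k(x)-\sum_{i\ne k}\lambda_is_i^++\sum_{i\ne k}\mu_is_i^-\\ \text{subject to }& f_i(x)+s_i^+-s_i^-\le\varepsilon_i,\quad s_i^+,s_i^-\ge0\qquad i\ne k\\ & x\in X,\end{aligned}\qquad(P^{comb}_\varepsilon)$$

where $0\leqq\lambda\leqq\mu$. Their main results (Theorems 8–10 of the 2004 preprint) are as follows.

**Theorem 1 (Ehrgott and Ruzika)** *Let $X\subset\mathbb R^n$ be compact and $f$ continuous.*

1. *If $\lambda>0$ and $(\hat x,\hat s^+,\hat s^-)$ is optimal for $P^{comb}_\varepsilon$, then $\hat x$ is efficient. If also $\hat s^++\hat s^->0$, then $\hat x\in X_{pE}$.*
2. *For each $\hat x\in X_{pE}$ and each $k$, there are $\varepsilon$ and finite $\lambda,\mu>0$ for which $\hat x$ is part of an optimal solution.*

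The qualitative theory has since been unified. Zamani and Soleimani-damaneh (2019) give general conditions under which a scalarization returns only properly efficient solutions, and under which it generates all of them. Their conditions cover the conic method of Kasimbeyli (2013) and the modified Tchebycheff method of Kaliszewski (1987). They also show that the hypothesis $\hat s^++\hat s^->0$ above can be dropped.

### 1.3 Criticism

Proper efficiency says little unless the bound is known. If $X$ is finite, for instance, every efficient solution is properly efficient. Shukla *et al.* (2016) advocate fixing the bound in advance. This suggests asking how much is lost between the two parts of Theorem 1. We use quantitative versions of the notions of correctness and completeness discussed by Ehrgott (2006).

**Definition 2** *A scalarization is a family $\Phi$ of functions $\varphi:\mathbb R^p\to\mathbb R$. It is*

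1. *$L$-correct if, for every MOP and every $\varphi\in\Phi$, all minimizers of $\varphi\circ f$ lie in $X_L$;*
2. *$M$-complete if, for every MOP, each $\hat x\in X_M$ minimizes $\varphi\circ f$ for some $\varphi\in\Phi$.*

If both properties hold, the generated solutions form a set between $X_M$ and $X_L$. Correctness is required on all problems, so guarantees that rely on prior knowledge of $f(X)$ fall outside this definition. Throughout, $M\ge1$.

A characteristic feature of $P^{comb}_\varepsilon$ is that each objective is penalized separately. We measure departures from this in the manner of generalized additive utilities (Fishburn, 1967).

**Definition 3** *A scalarization has order $r\in[p]$ if each member can be written as*
$$\varphi(y)=\sum_{S\subset[p],\,|S|=r}\psi_S(y_S)$$
*with functions $\psi_S:\mathbb R^r\to\mathbb R$. It has convex terms if the $\psi_S$ can be chosen convex. We denote by $L_r(p,M)$ the infimum of all $L$ for which an $M$-complete, $L$-correct scalarization of order $r$ exists, and by $L^c_r(p,M)$ the same infimum for convex terms.*

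Every scalarization has order $p$, and for this order an upper bound is known. The modified Tchebycheff method has explicit trade-off bounds (Kaliszewski, 1987, 1994), and the cone inclusions of Weidner (2017, Lemma 6) lead to any $L>pM+p-2$. Weidner also observes that $K_L\cup\{0\}$ is not convex for $p\ge3$, which is the source of the loss. Neussel and Stein (2026) bound the norm parameter needed to approximate points with a given trade-off bound by weighted norms. We know of no earlier lower bounds on $L_r$ or $L_r^c$ that grow with $p$, and of no results for the orders $1<r<p$.

In Section 2 we prove the sharp form of Theorem 1. It shows that $P^{comb}_\varepsilon$ needs $L$ of order $M^2p^2$ when $p\ge3$. In Section 3 we determine $L_r^c$ exactly for all $p$, $M$ and $r$. In Section 4 we determine $L_r$ for $r\ge2$ up to an absolute constant. In particular, pairwise terms give $L_2=\Theta(Mp\log p)$, whereas separable terms and convex pairwise terms both give $\Theta(Mp^2)$. Section 5 summarizes the results.

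## 2 Trade-off Bounds for Separate Penalties

Two kinds of vectors are used in all sections:

$$d^j:=(M+1)e_j-M\mathbf 1,\qquad g^i(L):=\mathbf 1-(L+1)e_i.$$

Note that $d^j\notin K_M$, and that $g^i(L')\in K_L$ for $L'>L$.

**Lemma 1** *A scalarization $\Phi$ is $L$-correct if and only if every $\varphi\in\Phi$ satisfies*
$$\varphi(y+d)<\varphi(y)\qquad\text{for all }y\in\mathbb R^p,\ d\in K_L.\tag{1}$$
*If $\Phi$ is $M$-complete, then some $\varphi\in\Phi$ satisfies*
$$\varphi(d^j)\ge\varphi(0)\qquad\text{for all }j\in[p].\tag{2}$$
*If $\Phi$ has both properties and order $r$, then (1) and (2) hold for some function*
$$\varphi(y)=\sum_{|S|=r}\psi(y_S)\tag{3}$$
*with a single symmetric $\psi$, which can be taken convex if $\Phi$ has convex terms.*

**Proof:**
Condition (1) clearly implies $L$-correctness. Conversely, let $d\in K_L$ and consider $X=\{y,y+d\}$ with $f(x)=x$. Then $y\notin X_L$, so $y$ cannot be a minimizer. This is (1).

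For (2), take $X=\{0,d^1,\dots,d^p\}$ and $f(x)=x$, where $0\in X_M$.

Finally, average a member satisfying (1) and (2) over all permutations of the coordinates. This preserves (1), (2) and convexity of the terms, and it produces the form (3). □

Since $-te_i\in K_L$ for $t>0$, a function satisfying (1) is strictly increasing in each coordinate. All our lower bounds rest on Lemma 1. They therefore hold even if Definition 2 is restricted to problems with at most $p+1$ feasible solutions.

**Lemma 2** *Let $\sigma:\mathbb R^p\to\mathbb R$ be sublinear with $\sigma(-e_i)<0$ for all $i$. The scalarization $\{\sigma(\cdot-\varepsilon):\varepsilon\in\mathbb R^p\}$ is*

1. *$L$-correct if and only if $\sigma(g^i(L))\le0$ for all $i$;*
2. *$M$-complete if and only if $\sigma(d^j)\ge0$ for all $j$. In this case $\hat x\in X_M$ is optimal for $\varepsilon=f(\hat x)$.*

**Proof:**
Sublinearity gives $\sigma(y+d)-\sigma(y)\le\sigma(d)$. In particular, $\sigma$ is increasing in each coordinate.

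1. Let $d\in K_L$ and choose $i$ with $d_i=-\gamma(d)$. Then
$$d\leqq \ell(d)\,g^i(L)-(\gamma(d)-L\ell(d))\,e_i.$$
So $\sigma(g^i(L))\le0$ implies $\sigma(d)<0$, and (1) follows. Conversely, (1) gives $\sigma(g^i(L'))<0$ for $L'>L$, and $\sigma$ is continuous.

2. If $d\notin K_M$, then either $d=0$, or $\ell(d)=d_j>0$ for some $j$ and $d\geqq\ell(d)d^j$. The condition thus gives $\sigma(f(x)-f(\hat x))\ge0=\sigma(0)$ for all $\hat x\in X_M$ and $x\in X$. Conversely, (2) gives an $\varepsilon$ with $\sigma(d^j)\ge\sigma(d^j-\varepsilon)-\sigma(-\varepsilon)\ge0$ for all $j$. □

We first apply this to the unmodified method.

**Theorem 2** *Fix $k$ and $0<\lambda\leqq\mu$, and put $\lambda_k:=\mu_k:=1$.*

1. *If $(\hat x,\hat s^+,\hat s^-)$ is optimal for $P^{comb}_\varepsilon$, then $\hat x\in X_{L(\lambda,\mu)}$, where*
$$L(\lambda,\mu):=\max_{i\in[p]}\frac1{\lambda_i}\sum_{j\ne i}\mu_j.$$
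*No smaller bound is valid for all MOPs.*
2. *As $\varepsilon$ varies, the problems $P^{comb}_\varepsilon$ form an $M$-complete scalarization if and only if*
$$\mu_j\ge M\sum_{i\ne j}\lambda_i\qquad\text{for all }j\in[p].\tag{4}$$

**Proof:**
Minimizing over $s^+$ and $s^-$ leaves, up to an additive constant, the objective $\sigma(f(x)-\varepsilon)$. Here $\varepsilon_k$ is arbitrary and $\sigma(d)=\sum_i\max\{\lambda_id_i,\mu_id_i\}$. We have

$$\sigma(g^i(L))=\sum_{j\ne i}\mu_j-L\lambda_i,\qquad \sigma(d^j)=\mu_j-M\sum_{i\ne j}\lambda_i.$$

Both statements now follow from Lemma 2. □

The next theorem identifies the best parameters. It also shows that nonlinear, or even discontinuous, separate penalties do no better.

**Theorem 3** *Let $\Phi$ be an $M$-complete, $L$-correct scalarization with members of the form $\sum_i\psi_i(y_i)$.*

1. *Then $L\ge(p-1)^2M$, and this bound is attained.*
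2. *If each member has an index $k$ with $\psi_k(t)=t$, then*
$$L\ge(p-1)(p-2)M^2+(p^2-3p+3)M.\tag{5}$$
*This bound is attained by $P^{comb}_\varepsilon$ with $\lambda_i=\frac1{(p-1)M}$ and $\mu_i=M+\frac{p-2}{p-1}$ for $i\ne k$.*

**Proof:**
Take a member satisfying (1) and (2). We may assume $\psi_i(0)=0$. Each $\psi_i$ is strictly increasing, so the numbers $\lambda_i:=-\psi_i(-M)/M$ and $\mu_i:=\psi_i(1)$ are positive. With this notation, (2) is exactly (4).

Fix $i$ and $L'>L$. Let $n$ be an integer so large that $n':=\lfloor Mn/L'\rfloor\ge1$. For $j\ne i$, dividing $[0,1]$ into $n$ equal parts yields a point $y_j$ with
$$\psi_j(y_j+1/n)-\psi_j(y_j)\ge\mu_j/n.$$
The interval $[-M,0]$ contains $n'$ consecutive intervals of length $L'/n$. Hence there is a point $y_i$ with
$$\psi_i(y_i)-\psi_i(y_i-L'/n)\le M\lambda_i/n'.$$
Applying (1) at $y$ with $d=g^i(L')/n$ gives $\sum_{j\ne i}\mu_j<M\lambda_in/n'$. Letting $n\to\infty$ and then $L'\downarrow L$, we obtain
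$$\sum_{j\ne i}\mu_j\le L\lambda_i\qquad\text{for all }i\in[p].\tag{6}$$

1. Summing (6) and (4) over all indices gives
$$L\sum_i\lambda_i\ge(p-1)\sum_j\mu_j\ge(p-1)^2M\sum_i\lambda_i.$$
By Lemma 2, $\sigma(d)=\sum_i\max\{d_i,(p-1)Md_i\}$ attains the bound. This function is an instance of the conic scalarization.

2. Here $\lambda_k=\mu_k=1$. Put $\Lambda:=\sum_{i\ne k}\lambda_i$. By (4), we have $\Lambda\le1/M$ and $\sum_{j\ne k}\mu_j\ge M(p-1+(p-2)\Lambda)$. Summing (6) over $i\ne k$ gives
$$L\Lambda\ge p-1+(p-2)\sum_{j\ne k}\mu_j\ge(p-1)(1+(p-2)M)+(p-2)^2M\Lambda.$$
Dividing by $\Lambda$ and using $1/\Lambda\ge M$ yields (5).

The stated parameters satisfy (4) with equality. In $L(\lambda,\mu)$, each index $i\ne k$ contributes the right-hand side of (5). The index $k$ contributes $(p-1)M+p-2$, which is no larger. □

For $p\ge3$, the quadratic dependence on $M$ is thus caused by leaving one objective without an ε-constraint. From now on all $p$ objectives receive a target value $\varepsilon_i$.

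## 3 Modification with Shared Surplus Variables

By Theorem 3, the factor $(p-1)^2$ can only be reduced by coupling objectives. We begin with a limit that no coupling can overcome.

**Proposition 1** *Every $M$-complete, $L$-correct scalarization satisfies $L\ge L_0:=(p-1)(M+1)-1$.*

**Proof:**
We have $d^1=\sum_{i=2}^pg^i(L_0)/(p-1)$. If $L<L_0$, each summand lies in $K_L$. Repeated use of (1) then gives $\varphi(d^1)<\varphi(0)$ for every member, contradicting (2). □

For $r\in[p]$ and $L\ge p-1$ define

$$R(L):=\frac{(M+1)\,p\,(r-1)}{L+1}+\frac{M(p-r)^2}{L+1-r},$$

where the second term is omitted if $r=p$. The function $R$ decreases strictly to zero, and $R(p-1)=M(p-1)+r-1\ge r$. Hence there is a unique $L^*\ge p-1$ with $R(L^*)=r$. Put

$$b:=\frac{p}{r(L^*+1)},\qquad a:=1-(r-1)b,\qquad c:=\frac{p-r}{r(L^*+1-r)},$$

except that $c:=1/p$ if $r=p$. Then $0<b\le1/r\le a$ and $0<c\le1/r$.

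Our first modification has one surplus variable $s_S$ for each set $S$ of $r$ objectives. This variable is shared by $r$ constraints:

$$\begin{aligned}\min\ & c\binom{p-1}{r-1}\sum_{i=1}^pf_i(x)+\sum_{|S|=r}s_S\\ \text{subject to }&(a-b)(f_j(x)-\varepsilon_j)+(b-c)\sum_{i\in S}(f_i(x)-\varepsilon_i)\le s_S\qquad |S|=r,\ j\in S\\ &s\geqq0,\quad x\in X.\end{aligned}\qquad(P^{sh}_\varepsilon)$$

For $r=1$ this is a conic scalarization, and for $r=p$ it is a modified Tchebycheff problem. At these two ends the construction is known, and our contribution is its optimality.

**Theorem 4** *Let $r\in[p]$.*

1. *Every $\hat x\in X_M$ is part of an optimal solution of $P^{sh}_\varepsilon$ with $\varepsilon=f(\hat x)$. For any $\varepsilon$, every optimal solution $(\hat x,\hat s)$ has $\hat x\in X_{L^*}$.*
2. *No $M$-complete scalarization of order $r$ with convex terms is $L$-correct for any $L<L^*$.*

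*Consequently $L^c_r(p,M)=L^*$. Moreover, $Mp^2/(8r)\le L^*\le3Mp^2/r$.*

**Proof:**
Put $\kappa:=(p-r)/r$. A given index lies in $\binom{p-1}{r-1}$ of the sets $S$, and it is missed by $\kappa\binom{p-1}{r-1}$ of them.

1. Eliminating $s$ leaves, up to a constant, the objective $\sigma(f(x)-\varepsilon)$, where $\sigma(d)=\sum_Sh(d_S)$ and
$$h(z):=\max\Big\{c\sum_{i=1}^rz_i,\ \ b\sum_{i=1}^rz_i+(a-b)\max_iz_i\Big\}.$$
The function $h$ is sublinear, $h(-e_i)<0$, and $h(\mathbf 1)=1$. Furthermore,
$$h(1,\dots,1,-L^*)\le\max\{-c(L^*+1-r),\ 1-b(L^*+1)\}=-\kappa.$$
Therefore $\sigma(g^i(L^*))\le\binom{p-1}{r-1}(-\kappa+\kappa)=0$.

To bound $\sigma(d^j)$, use the second expression in $h$ for the sets containing $j$ and the first for the others. This gives
$$\frac{\sigma(d^j)}{\binom{p-1}{r-1}}\ge a-M(r-1)b-\kappa Mrc=1-\frac{R(L^*)}r=0.$$
The claim follows from Lemma 2.

2. For $r=p$ we have $L^*=L_0$, and Proposition 1 applies. Let $r<p$, and suppose that such a scalarization is $L$-correct. Take $\varphi$ as in (3), with $\psi$ convex and, without loss of generality, $\psi(0)=0$. The recession function
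$$\psi^\infty(z):=\lim_{t\to\infty}\psi(tz)/t\in(-\infty,\infty]$$
is symmetric and sublinear, and $\psi^\infty\ge\psi$ (Rockafellar, 1970, Theorem 8.5).

Fix $L'>L$ and let $z^i:=\mathbf 1-(L'+1)e_i\in\mathbb R^r$. Put $A:=\psi^\infty(\mathbf 1)$ and $B:=\psi^\infty(z^i)$. Since $\varphi$ is strictly increasing, $A\ge\psi(\mathbf 1)>0$. By (1), $\varphi(tg^1(L'))<0$ for all $t>0$. Dividing by $t$ and letting $t\to\infty$ gives
$$B+\kappa A\le0.\tag{7}$$
In particular, $A$ and $B$ are finite.

By Proposition 1, $L'+1>p$ and $\theta:=(M+1)/(L'+1)<1/(p-1)$. Hence the identities
$$-\mathbf 1=\frac1{L'+1-r}\sum_{i=1}^rz^i,\qquad(1,-M,\dots,-M)=(1-(r-1)\theta)\mathbf 1+\theta\sum_{i=2}^rz^i$$
have nonnegative coefficients. Using (2), sublinearity and (7) in turn, we find
$$\begin{aligned}0&\le\psi^\infty(1,-M,\dots,-M)+\kappa\,\psi^\infty(-M\mathbf 1)\\&\le(1-(r-1)\theta)A+\Big((r-1)\theta+\frac{\kappa Mr}{L'+1-r}\Big)B\\&\le A\Big(1-(1+\kappa)(r-1)\theta-\frac{\kappa^2Mr}{L'+1-r}\Big)=A\Big(1-\frac{R(L')}r\Big).\end{aligned}$$
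Thus $L'\ge L^*$ for every $L'>L$, which proves $L\ge L^*$.

For the final estimate put $E:=(M+1)p(r-1)+M(p-r)^2$. The equation $R(L^*)=r$ gives $r(L^*+1-r)\le E\le r(L^*+1)$. Also,
$$Mp^2/4\le M(3p^2/4-p)\le E\le Mp^2+pr.$$
Hence $L^*\ge(L^*+1)/2\ge Mp^2/(8r)$ and $L^*\le Mp^2/r+2p\le3Mp^2/r$. □

Substitution shows that $L^*=L_0$ for $r=p-1$ as well as for $r=p$. Together with Proposition 1, this gives $L_{p-1}=L_p=(p-1)(M+1)-1$.

**Example 1** *Let $p=5$ and $M=10$. The best bound for $P^{comb}_\varepsilon$ is $1330$. The bounds for $P^{sh}_\varepsilon$ are $160$ for $r=1$, about $72.8$ for $r=2$, about $49.8$ for $r=3$, and $43$ for $r=4,5$. No $10$-complete scalarization guarantees less than $43$.*

## 4 Modification with Polynomial Penalties

With convex terms, a bound of order $Mp$ requires terms that involve a fixed fraction of all objectives. We now show that, without convexity, order $\log p$ is sufficient and also necessary.

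Let $2\le r\le p$ and $m:=r-1$. Let $\alpha$ be the least even integer with $2^\alpha\ge p$, and put $\rho:=1/(8\max\{\alpha,m\})$. Define the homogeneous polynomial

$$F(z):=\frac1{p^m}\sum_{(i_1,\dots,i_m)\in[p]^m}\ \sum_{j=1}^p\big(z_j+\rho(z_{i_1}+\dots+z_{i_m})\big)^{\alpha+1}.$$

Each summand involves at most $r$ variables. The high power imitates a maximum, as in weighted norm methods (see Neussel and Stein, 2026). The small shifts ensure that every variable influences the dominant summands.

The second modification uses the constraints of $P^{comb}_\varepsilon$ for all objectives:

$$\begin{aligned}\min\ &F\Big(s^--\frac{s^+}{3M}\Big)\\ \text{subject to }&f_i(x)+s_i^+-s_i^-\le\varepsilon_i,\quad s_i^+,s_i^-\ge0\qquad i\in[p]\\ &x\in X.\end{aligned}\qquad(P^{pol}_\varepsilon)$$

**Lemma 3** *The function $F$ satisfies (1) with the bound $\tilde L:=21p\max\{1,\alpha/m\}$.*

**Proof:**
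We first show that, for $z\ne0$ and all $i$,
$$\partial_iF(z)>0\qquad\text{and}\qquad\sum_j\partial_jF(z)\le\tilde L\,\partial_iF(z).\tag{8}$$
By homogeneity we may assume $\|z\|_\infty=1$. For $I=(i_1,\dots,i_m)$ put
$$w(I):=z+\rho(z_{i_1}+\dots+z_{i_m})\mathbf 1.$$
Since $\rho m\le1/8$, we have $\|w(I)\|_\alpha\ge\|w(I)\|_\infty\ge7/8$. If $I$ and $I'$ differ in at most one position, then
$$\|w(I)-w(I')\|_\alpha\le2\rho p^{1/\alpha}\le\frac1{2\alpha}.$$
The triangle inequality and Bernoulli's inequality give
$$\|w(I')\|_\alpha^\alpha\ge\Big(1-\frac4{7\alpha}\Big)^\alpha\|w(I)\|_\alpha^\alpha\ge\frac37\|w(I)\|_\alpha^\alpha.\tag{9}$$

Let $\mathbb E$ denote the average over $I\in[p]^m$, and put $N:=\mathbb E\|w(I)\|^\alpha_\alpha>0$. As $\alpha$ is even,
$$\frac{\partial_iF(z)}{\alpha+1}=\mathbb E\,w_i(I)^\alpha+\frac\rho p\sum_{t=1}^m\mathbb E\big[\|w(I)\|_\alpha^\alpha\ \big|\ i_t=i\big].$$
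Conditioning on $i_t=i$ amounts to replacing the $t$th entry of a uniformly chosen $I$ by $i$. By (9), the right-hand side is therefore at least $3\rho mN/(7p)$. Its sum over $i$ equals $(1+\rho m)N\le9N/8$. The ratio of these two bounds is $21p/(8\rho m)=\tilde L$, which proves (8).

Now let $d\in K_{\tilde L}$ and choose $i$ with $d_i=-\gamma(d)$. For $z\ne0$, (8) gives
$$\nabla F(z)^Td\le\big(\tilde L\ell(d)-\gamma(d)\big)\partial_iF(z)<0.$$
A segment in direction $d$ meets the origin at most once, so integration along it yields (1). □

**Theorem 5** *Let $2\le r\le p$. The problems $P^{pol}_\varepsilon$ form a scalarization of order $r$. Every $\hat x\in X_M$ is part of an optimal solution for $\varepsilon=f(\hat x)$. For any $\varepsilon$, every optimal solution $(\hat x,\hat s^+,\hat s^-)$ has $\hat x\in X_L$ with*
$$L=63\,Mp\max\Big\{1,\frac\alpha{r-1}\Big\}.$$

**Proof:**
Let $\tau(t):=\max\{t,t/(3M)\}$, applied componentwise to vectors. For fixed $x$, the least feasible value of $s_i^--s_i^+/(3M)$ is $\tau(f_i(x)-\varepsilon_i)$. By Lemma 3, $F$ is increasing in each coordinate. So $P^{pol}_\varepsilon$ amounts to minimizing $\varphi_\varepsilon\circ f$, where $\varphi_\varepsilon(y):=F(\tau(y-\varepsilon))$. This family has order $r$.

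Let $y\in\mathbb R^p$ and $d\in K_L$, and put $\Delta:=\tau(y+d-\varepsilon)-\tau(y-\varepsilon)$. The slopes of $\tau$ lie in $[1/(3M),1]$, so $\gamma(\Delta)\ge\gamma(d)/(3M)$ and $\ell(\Delta)\le\ell(d)$. Since $L=3M\tilde L$, we have $\Delta\in K_{\tilde L}$. Lemmas 3 and 1 now give $L$-correctness.

Next let $\hat x\in X_M$, $x\in X$ and $z:=\tau(f(x)-f(\hat x))$. Then $\gamma(z)\le\ell(z)/3$, and we must show $F(z)\ge F(0)=0$. If $z\ne0$, we may scale so that $\ell(z)=1$. For every $I$, all components of the vector $w(I)$ from the proof of Lemma 3 are then at least $-1/3-1/24=-9/24$, and one component is at least $23/24$. Since $2^\alpha\ge p$,
$$\sum_jw_j(I)^{\alpha+1}\ge\Big(\frac{23}{24}\Big)^{\alpha+1}-(p-1)\Big(\frac9{24}\Big)^{\alpha+1}>0.$$
Hence $F(z)>0$. □

The logarithm in Theorem 5 cannot be removed. The following lower bound needs no regularity of the terms. Its first step is the combination of symmetrization with Markov's inequality used by Nisan and Szegedy (1994) for Boolean functions. Markov's inequality states that if a real polynomial of degree at most $r$ maps an interval of length $q$ into an interval of length $w$, then its derivative is at most $r^2w/q$ in absolute value on the first interval (Cheney, 1966).

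**Theorem 6** *For all $M\ge1$ and $2\le r\le p$,*
$$\frac1{24}\,Mp\max\Big\{1,\frac{\log_2p}r\Big\}\le L_r(p,M)\le252\,Mp\max\Big\{1,\frac{\log_2p}r\Big\}.$$

**Proof:**
The upper bound follows from Theorem 5, because
$$\frac{\alpha}{r-1}\le\frac{\log_2p+2}{r-1}\le\frac{2\log_2p}{r}+2.$$

For the lower bound, consider an $M$-complete, $L$-correct scalarization of order $r$, and put $\xi:=rL/(Mp)$. Proposition 1 gives $L\ge Mp/2$, so $\xi\ge r/2\ge1$. We will prove
$$p\le6r^2\big(1+8^{6\xi}\big).\tag{10}$$
This implies $p\le48\xi^28^{6\xi}\le8^{8\xi}$, that is, $\xi\ge(\log_2p)/24$. Together with $L\ge Mp/2$, this is the assertion.

Inequality (10) is trivial if $p<3r$. Otherwise put $q:=r\lfloor p/(3r)\rfloor$, so that $p/6\le q\le p/3$. Take $\varphi$ as in (3). After a positive affine change of its values, we have
$$\varphi(-M\mathbf 1)=0,\qquad\varphi(0)=1,\qquad\varphi(d^1)\ge1.$$
We write $u^{[t]}$ for $t$ coordinates equal to $u$.

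Suppose some coordinates are fixed, while $t$ of the remaining $\nu$ coordinates take one given value and $\nu-t$ take another. By (3), the value of $\varphi$ is a linear combination of the products $\binom ti\binom{\nu-t}j$ with $i+j\le r$. It is therefore a polynomial in $t$ of degree at most $r$. In particular, there are such polynomials $T$ and $Q_u$, $u\ge0$, with
$$\begin{aligned}T(t)&=\varphi\big(1^{[t]},(-M)^{[p-t]}\big),&&t=0,\dots,p,\\ Q_u(t)&=\varphi\big(u^{[q]},(-M)^{[t]},0^{[p-q-t]}\big),&&t=0,\dots,p-q.\end{aligned}$$
All these values are nonnegative, since $\varphi$ is increasing.

*Step 1: completeness forces $T(q)$ to be large.* We have $T(0)=0$ and $T(1)\ge1$, so $D:=\max_{[0,q]}|T'|\ge1$. At the integers in $[0,q]$, the values of $T$ lie in $[0,T(q)]$. Hence $-D/2\le T\le T(q)+D/2$ on the whole interval. Markov's inequality gives $D\le r^2(T(q)+D)/q$, and so
$$q/r^2\le1+T(q).\tag{11}$$

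*Step 2: correctness limits $T(q)$.* Put $n:=\lfloor L/(qM)\rfloor+1$ and $\delta:=1/n$, so that $L\delta/q<M$. We claim that
$$0\le Q_{u+\delta}(t)\le Q_u(0)\qquad\text{for }u\ge0,\ t=q,\dots,p-q.\tag{12}$$
Start at $(u^{[q]},0^{[p-q]})$ and make $q$ moves. Each move raises the first $q$ coordinates by $\delta/q$ and lowers one further coordinate from $0$ to $-M$. Each move lies in $K_L$ and thus decreases $\varphi$. Lowering $t-q$ more coordinates to $-M$ cannot increase $\varphi$. This proves (12).

The nodes $t_j:=(r+j)q/r$, $j=0,\dots,r$, are integers in $[q,2q]\subset[q,p-q]$. Lagrange interpolation expresses $Q_{u+\delta}(0)$ through the values $Q_{u+\delta}(t_j)$. The $j$th coefficient has absolute value
$$\frac{\prod_{0\le i\le r,\ i\ne j}(r+i)}{j!\,(r-j)!}\le\binom{2r}r\binom rj.$$
These numbers sum to at most $8^r$. By (12), therefore, $Q_{u+\delta}(0)\le8^rQ_u(0)$. Starting from $Q_0(0)=1$ and using (12) once more, we obtain
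$$T(q)=Q_1(p-q)\le Q_{1-\delta}(0)\le8^{r(n-1)}\le8^{rL/(qM)}\le8^{6\xi}.$$
Together with (11) and $q\ge p/6$, this gives (10). □

## 5 Conclusion

We have replaced the qualitative statements of Theorem 1 by exact trade-off bounds, which need no assumptions on the MOP or on the slack variables. We have also determined how far these bounds can be improved by coupling objectives. The table lists the least $L$ for which an $M$-complete scalarization of each type can be $L$-correct, for $p\ge2$ and $M\ge1$.

| Type of scalarization | Least bound $L$ | Result |
|---|---|---|
| $P^{comb}_\varepsilon$, or $f_k$ plus separate penalties on the other objectives | $(p-1)(p-2)M^2+(p^2-3p+3)M$ | Theorems 2, 3 |
| Order $1$ | $(p-1)^2M$ | Theorem 3 |
| Order $r$, convex terms | the root $L^*$ of $R(L)=r$, which is $\Theta(Mp^2/r)$ | Theorem 4 |
| Order $r\ge2$, arbitrary terms | $\Theta(Mp\max\{1,(\log p)/r\})$ | Theorems 5, 6 |
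| Unrestricted | $(p-1)(M+1)-1$ | Proposition 1, Theorem 4 |

These results concern trade-off guarantees, and we make no claim about solution times. The constants in Section 4 have not been optimized, and the bound for $P^{pol}_\varepsilon$ improves on the bound for $P^{sh}_\varepsilon$ only when $p$ is large. We leave open the exact value of $L_r(p,M)$ for $2\le r\le p-2$.
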